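# Limits of inertial acceleration for a split system of minimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how fast the largest proximal residual of a consistent split system of $m$ convex minimization problems can be reduced, for a fixed proximal parameter and in the worst case over all dimensions. Let $K$ be the initial distance to the solution set, scaled by the operator norm and divided by the tolerance. We consider methods that evaluate all proximal mappings at one common point per iteration. For split feasibility, $O(K)$ such iterations suffice. For minimization with unrestricted $m$, we prove that the optimal number has order $K^2$, which is attained without inertia. For $m=K^\nu$, the optimal exponent lies between $2-1/(1+\nu/24)$ and $2-1/(1+2\nu)$. The lower bounds allow randomization and function values, and the upper bounds use neither. If each function may have its own evaluation points, the obstruction disappears. We give a strongly convergent method, free of the operator norm, whose residual is $O(1/n)$ uniformly in $m$. Its $n$th iteration uses $O(\log n)$ proximal evaluations per function and one projection onto a polyhedron.

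**Keywords:** split minimization, proximal residual, inertial term, oracle complexity, strong convergence

**MSC 2020:** 90C25, 90C60, 65K10, 47H09

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces, let $A:H_1\to H_2$ be bounded and linear, and fix $\lambda>0$. Given proper lower semicontinuous convex functions $f_1,\dots,f_N$ on $H_1$ and $g_1,\dots,g_M$ on $H_2$, the *split system of minimization problems* (SSMP) asks for a point of

$$\Gamma=\Big\{x\in\bigcap_{i=1}^N\arg\min f_i:\ Ax\in\bigcap_{j=1}^M\arg\min g_j\Big\}.$$

We always assume $\Gamma\ne\emptyset$. Indicator functions give the multiple-set split feasibility problem (MSSFP) of Censor et al. [2]. Put $m=N+M$ and $f_{N+j}=g_j$, and let $A_i=I$ for $i\le N$ and $A_i=A$ for $i>N$. Accuracy is measured by the computable residual

$$r(x)=\max_{i\le m}\|r_i(x)\|,\qquad r_i(x)=(I-\operatorname{prox}_{\lambda f_i})A_ix .$$

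For a starting point $x_0$ we write $R=\operatorname{dist}(x_0,\Gamma)$ and $L=\max\{1,\|A\|\}$.

Moudafi and Thakur [4] adapted the norm-free step sizes of López et al. [3] to the case $N=M=1$, and Shehu and Iyiola [5] added inertia. Gebrie and Wangkeeree [1] obtained a strongly convergent inertial method for the whole system. It evaluates every $r_i$ at one extrapolated point and selects, among $f_1,\dots,f_N$, the function with the largest residual. Acceleration is their stated aim, but they prove no rate. They also observe that squared proximal residuals lack properties of squared distances to convex sets. This suggests the question studied here: does that difference limit what inertia can achieve?

Let $K=LR/\varepsilon$. A greedy method without inertia reaches $r\le\varepsilon$ in $O(K^2)$ iterations. Nesterov's method [6], applied to the sum of the Moreau envelopes, takes $O(\sqrt mK)$. The classical lower bound constructions, including those for proximal oracles [7,8], give order $K$ iterations. When all optimal values are known, as they are for the MSSFP, $O(K)$ iterations suffice for every $m$. This follows from Nesterov's minimax method [6] or, without parameters, from accelerated level methods [9–11].

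Common minimizers are also studied as aligned multi-objective optimization [12,13]. The rates in [13] that are independent of $m$ assume known optimal values, and the lower bound there concerns objective gaps for one algorithm. A large gap is compatible with a small residual, so lower bounds on gaps do not answer our question.

Our main result, Theorem 3.1, covers all methods that use a common evaluation point, with any memory and any step sizes. With unrestricted $m$ they need order $K^2$ iterations. With $m=K^\nu$ the exponent lies strictly between $1$ and $2$. Its distance from $1$ has order $\nu$ as $\nu\to0$, and its distance from $2$ has order $1/\nu$ as $\nu\to\infty$. To our knowledge, this residual had no previous lower bound above order $K$, and no upper bound below order $K^2$ for $m\ge K^2$. Theorem 3.3 shows that separate evaluation points restore acceleration for every $m$.

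Section 2 contains the tools. Section 3 states the main theorem and analyzes two algorithms. Section 4 constructs the examples that prove the lower bounds, and Section 5 concludes.

## 2 Preliminary

We denote by $P_C$ and $\delta_C$ the metric projection and the indicator function of $C$, and by $\mathbb B(c,\varrho)$ a closed ball. Also $[q]=\{1,\dots,q\}$ and $t_+=\max\{t,0\}$.

The residuals depend only on the products $\lambda f_i$. Replacing $f_i$ by $\theta^2f_i(\cdot/\theta)$ and $x_0$ by $\theta x_0$ multiplies distances and residuals by $\theta$. We may therefore normalize $\lambda$ and $\varepsilon$ freely. Define

$$E_i(v)=\min_u\{\lambda f_i(u)+\tfrac12\|u-v\|^2\},\qquad F_i=E_i\circ A_i .$$

**Lemma 2.1.** [14] *The function $E_i$ is convex, $\nabla E_i=I-\operatorname{prox}_{\lambda f_i}$ is $1$-Lipschitz, $E_i\le\lambda f_i$, and $\min E_i=\lambda\min f_i$. Moreover $\nabla F_i=A_i^*r_i$ and*

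$$\tfrac12\|r_i(x)-r_i(y)\|^2\le F_i(x)-F_i(y)-\langle\nabla F_i(y),x-y\rangle. \tag{1}$$

*In particular, for $z\in\Gamma$,*

$$\tfrac12\|r_i(y)\|^2\le F_i(y)-F_i(z),\qquad \|r_i(y)\|^2\le\langle\nabla F_i(y),y-z\rangle. \tag{2}$$

**Lemma 2.2.** [6,15,16] *In each statement, $z$ is a minimizer of the convex function concerned.*

*(i) If $\nabla G$ is $\beta$-Lipschitz, then $n$ gradient evaluations of Nesterov's method from $x_0$ give a point $y$ with $G(y)-G(z)\le2\beta\|x_0-z\|^2/(n+1)^2$.*

*(ii) If $\nabla G$ is $2$-Lipschitz and $G$ is $\mu$-strongly convex, $0<\mu\le\frac12$, then $O(\mu^{-1/2}\log(1/\mu))$ gradient evaluations of Nesterov's method give $y$ with $\|y-z\|\le\mu\|x_0-z\|$.*

*(iii) Let $f$ be proper and lower semicontinuous, $u_{-1}=u_0$, and*

$$u_n=\operatorname{prox}_{\lambda f}\big(u_{n-1}+\tfrac{n-2}{n+1}(u_{n-1}-u_{n-2})\big). \tag{3}$$

*Then, with $\zeta_n=u_{n-1}+\frac{n+1}2(u_n-u_{n-1})$,*

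$$\tfrac{(n+1)^2}{2}\lambda\big(f(u_n)-f(z)\big)+\|\zeta_n-z\|^2\le\|u_0-z\|^2 .$$

Since $u_n$ is a convex combination of $\zeta_1,\dots,\zeta_n$, part (iii) also gives $\|u_n-z\|\le\|u_0-z\|$.

The next lemma is our substitute for function values.

**Lemma 2.3.** *Let $E$ be convex with $1$-Lipschitz gradient, and let $J\ge1$. Put $s_k=1-2^{-k}$ for $0\le k\le J$, $s_{J+1}=1$, and*

$$S_J(E;u,v)=\sum_{k=1}^J(s_{k+1}-s_k)\langle\nabla E(u+s_k(v-u)),v-u\rangle_+ .$$

*Then $S_J\le E(v)-\inf E$ and $E(v)-E(u)\le2S_J+\frac12 4^{-J}\|v-u\|^2$.*

**Proof.** Let $\varphi(s)=E(u+s(v-u))$. Since $\varphi'$ is nondecreasing,
$$S_J\le\int_0^1(\varphi')_+=\varphi(1)-\min_{[0,1]}\varphi.$$
For $k\le J$, the integral of $\varphi'$ over $[s_{k-1},s_k]$ is at most $2^{-k}\varphi'(s_k)_+$. Over $[s_J,1]$ it is at most $2^{-J}\varphi'(s_J)_++\frac124^{-J}\|v-u\|^2$. Adding these bounds proves the second inequality. □

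**Lemma 2.4.** *Let $Y\subset H_1$ be finite. Call a system compatible if it has the same $A_i$ and the same residuals $r_i(y)$, $y\in Y$, as the given one. Let $\mathcal K$ be the set of points that solve some compatible system. Then $\mathcal K$ is closed and convex, contains $\Gamma$, and decreases as $Y$ grows. The second inequality in (2) holds for all $y\in Y$ and $z\in\mathcal K$.*

**Proof.** By Rockafellar's theorem [17], a family of pairs lies in the subdifferential of a proper lower semicontinuous convex function exactly when it is cyclically monotone. Hence $z\in\mathcal K$ exactly when, for each $i$, the pairs $(A_iy-r_i(y),r_i(y))$, $y\in Y$, together with $(A_iz,0)$ are cyclically monotone. Each cycle inequality is affine in $z$. The last assertion is (2) for a compatible system, and the others are immediate. □

## 3 Main result

**Definition 3.1.** A *common-point method* chooses points $y_1,y_2,\dots$ successively, possibly at random. A *query* at $y_n$ returns $\operatorname{prox}_{\lambda f_i}(A_iy_n)$ and the value of $f_i$ there, for every $i$. The method knows $H_1,H_2,A,N,M,x_0,\lambda,\varepsilon$ and $K$, and its other computations are unrestricted.

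For $K\ge1$ and $2\le m\le\infty$, let $\mathcal C(K,m)$ be the least $n$ with the following property. For all such data with $N+M\le m$, some common-point method achieves $\min_{k\le n}r(y_k)\le\varepsilon$ with probability at least $\frac12$ on every SSMP satisfying $LR\le K\varepsilon$.

The algorithm of [1] is a common-point method for every choice of its parameters.

**Theorem 3.1.** *There is an absolute constant $c>0$ such that:*

*(i) $(K/300)^2\le\mathcal C(K,\infty)\le\lceil K^2\rceil$;*

*(ii) $c\min\{m^{1/16}K,\ K^{4/3}\}\le\mathcal C(K,m)\le\lceil2\sqrt m\,K\rceil$ for finite $m$;*

*(iii) for each fixed $\nu>0$, as $K\to\infty$,*

$$K^{\,2-\frac1{1+\nu/24}-o(1)}\le\mathcal C(K,K^\nu)\le K^{\,2-\frac1{1+2\nu}+o(1)} .$$

*The upper bounds are attained by deterministic methods that use no function values. The lower bounds already hold in Euclidean spaces of sufficiently large dimension, with $A=I$ and $M=1$.*

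Since $\mathcal C$ is nondecreasing in $m$, the theorem gives two thresholds.

**Corollary 1.** *Let $m=m(K)\ge2$ and $K\to\infty$. Then $\mathcal C(K,m)=K^{1+o(1)}$ if and only if $\log m/\log K\to0$. Likewise, $\mathcal C(K,m)=K^{2-o(1)}$ if and only if $\log m/\log K\to\infty$.*

Both algorithms below use one scheme. Let $G_i:H_1\to[0,\infty)$ be convex with $L^2$-Lipschitz gradients. Put $z_0=x_0$ and $\alpha_n=9/(n+8)$. Given numbers $\gamma_{i,n}$, define

$$\begin{aligned}
y_n&=(1-\alpha_n)x_{n-1}+\alpha_nz_{n-1},\\
C_n&=\{z:\ \gamma_{i,n}+\langle\nabla G_i(y_n),z-y_n\rangle\le0\ \ \forall i,\quad\langle x_0-z_{n-1},z-z_{n-1}\rangle\le0\},\\
z_n&=P_{C_n}x_0,\qquad x_n=(1-\alpha_n)x_{n-1}+\alpha_nz_n .
\end{aligned}\tag{4}$$

This is the accelerated level scheme of [9–11], with Haugazeau's half-space [14]. We need it with values that are known only up to a factor of two.

**Lemma 3.2.** *Suppose that $\|z^*-x_0\|\le\varrho$ and $\gamma_{i,n}\le G_i(y_n)-G_i(z^*)$ for all $i,n$. Then (4) is well defined and its iterates lie in $\mathbb B(x_0,\varrho)$. If also $G_i(y_n)\le2\gamma_{i,n}+\delta_n$ for all $i,n$, then*

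$$G_i(x_n)\le\frac{9\sum_{k=1}^nk(k+1)\delta_k}{2n(n+1)(n+2)}+\frac{122L^2\varrho^2}{(n+1)^2}.$$

**Proof.** By convexity and induction, $z^*\in C_n$. Hence $\|z_n-x_0\|\le\varrho$, and the same holds for $x_n$ and $y_n$. The last constraint in $C_n$ gives
$$\|z_n-z_{n-1}\|^2\le\|z_n-x_0\|^2-\|z_{n-1}-x_0\|^2,$$
so $\sum_n\|z_n-z_{n-1}\|^2\le\varrho^2$.

Write $G=G_i$ and $h=L\|x_n-y_n\|=L\alpha_n\|z_n-z_{n-1}\|$. Since $G\ge0$, we have $\|\nabla G\|^2\le2L^2G$, and therefore
$$G(y_n)\le G(x_n)+\sqrt{2G(x_n)}\,h+\tfrac12h^2\le\tfrac43G(x_n)+2h^2 .$$
The linearization of $G$ at $y_n$ is at most $G(x_{n-1})$ at $x_{n-1}$. At $z_n$ it is at most $G(y_n)-\gamma_{i,n}\le\frac12(G(y_n)+\delta_n)$. The descent inequality between $y_n$ and $x_n$ now yields
$$(1-\tfrac23\alpha_n)G(x_n)\le(1-\alpha_n)G(x_{n-1})+\tfrac12\alpha_n\delta_n+\tfrac32h^2 .$$
Multiply by $n(n+1)(n+8)$ and put $\pi_n=n(n+1)(n+2)$. Then
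$$\pi_nG(x_n)\le\pi_{n-1}G(x_{n-1})+\tfrac92n(n+1)\delta_n+122nL^2\|z_n-z_{n-1}\|^2 .$$
Summation completes the proof. □

We first drop the requirement of a common point. Each minimum is then estimated by a separate sequence, an idea also used in minimax excess risk optimization [18].

**Algorithm 1.**

**Initialization:** Choose $x_0$ and put $z_0=x_0$ and $u_{i,-1}=u_{i,0}=A_ix_0$. For $n=1,2,\dots$ perform the following steps.

**Step 1.** For every $i$, compute $u_{i,n}$ by (3) with $f=f_i$.

**Step 2.** Compute $y_n$ by (4), and put $\gamma_{i,n}=S_{J_n}(E_i;u_{i,n},A_iy_n)$ with $J_n=\lceil\log_2(n+1)\rceil$.

**Step 3.** Compute $z_n$ and $x_n$ by (4), with $\nabla G_i(y_n)=A_i^*r_i(y_n)$.

Iteration $n$ uses $J_n+2$ proximal evaluations per function and one projection onto an intersection of $m+1$ half-spaces. It uses no function values and no knowledge of $\|A\|$ or $R$.

**Theorem 3.3.** *The sequence $\{x_n\}$ of Algorithm 1 converges strongly to $\bar x=P_\Gamma x_0$, and $r(x_n)\le18LR/(n+1)$ for all $n\ge1$.*

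**Proof.** Apply Lemma 3.2 with $G_i=F_i-\min E_i$, $z^*=\bar x$ and $\varrho=R$. Lemma 2.3 gives $\gamma_{i,n}\le G_i(y_n)$, so the iterates lie in $\mathbb B(x_0,R)$. By Lemma 2.2(iii),
$$E_i(u_{i,n})-\min E_i\le\frac{2L^2R^2}{(n+1)^2},\qquad\|A_iy_n-u_{i,n}\|\le3LR .$$
Lemma 2.3 therefore allows $\delta_n=6.5L^2R^2/(n+1)^2$. Hence $G_i(x_n)\le152L^2R^2/(n+1)^2$, and (2) gives the rate.

Each $G_i$ is weakly lower semicontinuous, so every weak cluster point of $\{x_n\}$ lies in $\Gamma\cap\mathbb B(x_0,R)=\{\bar x\}$. Thus $x_n\rightharpoonup\bar x$. Since $\|x_n-x_0\|\le\|\bar x-x_0\|$, the convergence is strong. □

**Remark.** If function values are available, the same proof works with $\gamma_{i,n}=F_i(y_n)-\lambda f_i(u_{i,n})$, at two proximal evaluations per function. The order $1/n$ is then optimal by Theorem 3.1(ii) with $m=2$, because for $A=I$ every proximal evaluation can be replaced by a query. For the MSSFP one may omit Step 1 and take $\gamma_{i,n}=\frac12\|r_i(y_n)\|^2$. This recovers the common-point bound $O(K)$ for every $m$.

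We return to common points. Rescale the norm on the domain of the $A_i$ so that $\|A_i\|\le1$, and normalize $\varepsilon=10$. We may then take $L=1$ and $R\le10K$. Fix integers $b,d\ge2$ such that

$$b^d\ge10K,\qquad m<(b^d/12)^{d-1}. \tag{5}$$

The idea is that, on a small ball, the minimum values of most functions are almost determined by reference points already queried. The remaining functions are treated recursively on smaller balls. Step 2 below uses regularization to make a gradient small, as in [19].

Throughout, $\mathcal K$ is the set of Lemma 2.4 for all queries made so far. For a queried reference point $\hat y_i$, put $D_i(z)=\langle\nabla F_i(\hat y_i),\hat y_i-z\rangle$.

**Algorithm 2.**

**Initialization:** Call $\mathrm{Solve}(d,x_0,[m])$.

A call $\mathrm{Solve}(l,c,S)$ receives reference points for the indices $i\notin S$ and keeps its own reference points for $i\in S$. If $l=1$ it performs Step 1. Otherwise it performs Steps 2 and 3.

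**Step 1.** (We show below that $S=\emptyset$ here.) Run $12b$ iterations of (4) from $c$, with $J=\lceil\log_2(4b^d)\rceil$ and
$$G_i(x)=F_i(x)-F_i(\hat y_i)+D_i(x),\qquad\gamma_{i,n}=S_J(G_i;\hat y_i,y_n)-8 .$$
If some $C_n$ is empty, return. Otherwise query the last iterate $x$. If $r(x)\le10$, stop the whole algorithm; if not, return.

**Step 2.** Put $\theta=b^{1-l}$, $\mu=\theta^2b^{-2l}$ and $U=S$. While $U\ne\emptyset$, do the following.

- Apply Lemma 2.2(ii), starting from $c$, to $|U|^{-1}\sum_{i\in U}F_i+\frac\mu2\|\cdot-c\|^2$, and query the result $y$.
- If $\operatorname{dist}(c,\mathcal K)>b^l$, return.
- Set $\hat y_i=y$ for all $i\in U$ with $\|r_i(y)\|^2\le12\theta^2$, and remove these indices from $U$.

**Step 3.** While $\operatorname{dist}(c,\mathcal K)\le b^l$, put $c'=P_{\mathcal K}c$ and $S'=\{i\in S:D_i(c')>1\}$, and call $\mathrm{Solve}(l-1,c',S')$. When the loop ends, return.

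**Proposition 3.4.** *Under (5), Algorithm 2 finds a point with $r\le10$ after $O(d^2b^{2d-1}\log b\,\log m)$ queries, without using function values.*

**Proof.**

**Claim 1:** *Each completed pass of Step 2 at least halves $U$, and in Step 3 we have $|S'|\le12\theta^2|S|$.*

In a completed pass, some compatible system has a solution in $\mathbb B(c,b^l)$. The pass runs identically on that system, so we may analyze it there. Let $\bar F=|U|^{-1}\sum_{i\in U}F_i$, and let $y_\mu$ be the regularized minimizer. Then $\|y_\mu-c\|\le b^l$, $\nabla\bar F(y_\mu)=\mu(c-y_\mu)$ and $\|y-y_\mu\|\le\mu b^l$. Hence $\|y-c\|\le2b^l$ and $\|\nabla\bar F(y)\|\le2\mu b^l$, which gives

$$\sum_{i\in U}\langle\nabla F_i(y),y-z\rangle\le6\theta^2|U|\qquad(z\in\mathbb B(c,b^l)). \tag{6}$$

This involves only observed quantities, so it holds for the given system too. For $z\in\mathcal K$, the $i$th term is at least $\|r_i(y)\|^2$. Thus at least half of $U$ is removed. Summing (6) over the passes gives $\sum_{i\in S}D_i(c')\le12\theta^2|S|$, with nonnegative terms. This proves the claim.

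Consequently, at level $1$,
$$|S|\le m\prod_{l=2}^d12b^{2-2l}=m(12/b^d)^{d-1}<1.$$

**Claim 2:** *In every call, for $i\notin S$ and $z\in\mathbb B(c,2b^l)$,*

$$\|r_i(\hat y_i)\|^2\le3,\qquad D_i(z)\le8,\qquad\|z-\hat y_i\|\le4b^d. \tag{7}$$

For the first call there is nothing to prove. Inherited reference points keep these properties, since $\mathbb B(c',2b^{l-1})\subset\mathbb B(c,2b^l)$. For $i\in S\setminus S'$ we have $\|r_i(\hat y_i)\|^2\le12\theta^2\le3$ and $\|\hat y_i-c\|\le2b^l$. On $\mathbb B(c',2b^{l-1})$ we also have $D_i\le1+\sqrt{12}\,\theta\cdot2b^{l-1}<8$.

**Claim 3:** *A call returns only when $\operatorname{dist}(c,\mathcal K)>b^l$.*

This is explicit for $l\ge2$. Let $l=1$, and suppose that at the return some compatible system has a solution $z^*\in\mathbb B(c,b)$. Step 1 runs identically on that system, where $G_i\ge0$, $G_i(\hat y_i)=0$ and $G_i(z^*)\le D_i(z^*)\le8$. By Lemma 2.3 and (7), Lemma 3.2 applies with $\varrho=b$ and $\delta_n=17$. So no $C_n$ is empty, and $G_i(x)\le25.5+122/144<27$. By (1), $r(x)\le\sqrt3+\sqrt{54}<10$. The algorithm would have stopped, a contradiction.

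It remains to count queries. In Step 3, every $z\in\mathcal K$ satisfies $\|z-c\|^2\ge\|c'-c\|^2+\|z-c'\|^2$. By Claim 3, each returning subcall therefore increases $\operatorname{dist}(c,\mathcal K)^2$ by more than $b^{2l-2}$. So a call makes at most $b^2$ subcalls, and there are at most $b^{2(d-l)}$ calls of level $l$. The first call cannot return, because $\Gamma\subset\mathcal K$ and $R\le b^d$. Hence the algorithm stops successfully.

Step 2 uses $O(b^{2l-1}d\log b\log m)$ queries. In Step 1 there are $O(d\log m)$ distinct reference points, each requiring $J$ queries per iteration. That step thus uses $O(bd^2\log b\log m)$ queries. Summing over all calls gives the bound. □

**Proof of the upper bounds in Theorem 3.1.** For (i), start at $y_1=x_0$. While $r(y_k)>\varepsilon$, choose $i$ with $\|r_i(y_k)\|=r(y_k)$ and put
$$y_{k+1}=y_k-\frac{\|r_i(y_k)\|^2}{\|\nabla F_i(y_k)\|^2}\nabla F_i(y_k).$$
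By (2), this step is well defined and decreases the squared distance to $P_\Gamma x_0$ by at least $r(y_k)^2/L^2$. So fewer than $K^2$ queries have residual above $\varepsilon$.

For (ii), apply Lemma 2.2(i) to $\sum_iF_i$ with $\beta=mL^2$, and use (2).

For (iii) with $\nu\le1$, part (ii) gives the exponent $1+\nu/2\le2-1/(1+2\nu)$. For $\nu>1$, take $d=\lfloor\nu\rfloor+2\le1+2\nu$ and $b=\lceil(10K)^{1/d}\rceil$. Then (5) holds for large $K$, and Proposition 3.4 gives $K^{2-1/d+o(1)}$. □

## 4 Worst-case examples

Each function in our examples carries a guess of some secret letters. Its upper pieces behave alike for right and wrong guesses until those letters are discovered. Only a function whose whole guess is right has a further steep piece underneath, and this piece keeps the residual large. Shifted maxima of randomly hidden coordinates are a classical way to slow down a method [7,8]. The new ingredient is the family of guesses with different minimum values.

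Fix an integer $T\ge1$, numbers $w_1,\dots,w_T\ge100$, $\eta\in(0,1]$, and an integer $D\ge0$. For each $t\in[T-1]$, let numbers $v_{\tau j}$, $1\le\tau\le j\le t$, be given. Suppressing the dependence on $t$, write
$$c_j=v_{jj},\qquad b_\tau=4\sum_{j<\tau}c_j^2,\qquad e_\tau=b_\tau+4\sum_{j=\tau}^tv_{\tau j}c_j .$$
Put $I_t=\{j:2\le j\le t,\ v_{j-1,j}>0\}$ and $I_0=\emptyset$.

**Assumption 1.** For each $t\in[T-1]$:

(C1) $0\le v_{1j}\le\dots\le v_{jj}$ and $c_j\ge\eta$ for all $j\le t$, and $\sum_{j\le t}c_j^2\le4$;

(C2) $\sum_{j=\tau}^tw_jv_{\tau j}\ge100$ for all $\tau\le t$;

(C3) $\sum_{j=\tau}^\sigma w_jv_{\tau j}\ge e_\sigma-b_\tau$ for all $\tau\le\sigma\le t$;

(C4) $|I_t|\le D$.

Condition (C1) implies $e_1\le\dots\le e_t\le16$.

**Proposition 4.1.** *Let Assumption 1 hold and put $q=\lceil4T\eta^{-1}\sum_jw_j\rceil$. For every integer $\ell\ge1$,*
$$\mathcal C\big(3\ell\|w\|_2,\ 1+Tq^D\big)>T\ell .$$

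**Proof.** Put $\Lambda=2\ell$, $\lambda=1/\Lambda$ and $Q=3q^2\Lambda^2$. The space $H_1=H_2$ consists of the points $x=(\xi,(x_{j,h}))$ with $\xi\in\mathbb R$ and $x_{j,h}\in\mathbb R^Q$, for $j\in[T]$ and $0\le h\le\Lambda$. Take $A=I$, the starting point $0$, and
$$\Delta=\{x:\ \xi\ge0,\ \ x_{j,h}\ge0,\ \ \|x_{j,h}\|_1\le w_j\ \text{ for all }j,h\}.$$

Choose, independently and uniformly, letters $k_j\in[q]$ and positions $\omega(j,h,a)\in[Q]$, for $j\in[T]$, $h\in[\Lambda]$ and $a\in[q]$. Put $\omega(j,0,a)=a$. Let $x[j,h,a]$ be the entry of $x_{j,h}$ in position $\omega(j,h,a)$. Define the offsets $o_0=0$ and $o_h=2+2(h-1)/\Lambda$ for $1\le h\le\Lambda+1$.

There is one function for each *label* $(t,\mathbf a)$, where $0\le t<T$ and $\mathbf a=(a_j)_{j\in I_t}\in[q]^{I_t}$. Given a label, put $c_{t+1}=1$, and put $a_j=k_j$ for $j\in[t+1]\setminus I_t$. For $j\le t+1$ let

$$\psi_j(x)=\min_{0\le h\le\Lambda}\big(x[j,h,a_j]+o_hc_j\big), \tag{8}$$

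where the minimum includes one more term, the *cap* $4c_j$, if $a_j\ne k_j$. Each $\psi_j$ is concave, $1$-Lipschitz, and nonnegative on $\Delta$. Define the convex functions
$$\phi_\tau=-b_\tau-\sum_{j=\tau}^tv_{\tau j}\psi_j\quad(1\le\tau\le t),\qquad\chi=-16-\sqrt\Lambda\,\xi-\frac{50}{w_{t+1}}\psi_{t+1}.$$
Let $\sigma\in\{0,\dots,t\}$ be the largest index such that $a_j=k_j$ for all $j\le\sigma$. Note that $\sigma\ge1$ if $t\ge1$. Put

$$f_{t,\mathbf a}=\delta_\Delta+\begin{cases}\max\{\phi_1,\dots,\phi_\sigma,\,-e_\sigma\},&\sigma<t,\\ \max\{\phi_1,\dots,\phi_t,\,\chi,\,-66\},&\sigma=t.\end{cases}\tag{9}$$

Finally, let $g_1=\delta_{\{\xi=0\}}$. The system has at most $1+Tq^D$ functions.

**Claim 1:** *The system is consistent, and $R\le\sqrt{\Lambda+1}\,\|w\|_2$.*

Let $x^*$ have $x^*[j,h,k_j]=w_j$ for all $j,h$, and all other coordinates zero. Then $x^*\in\Delta$, and $\psi_j(x^*)=w_j$ whenever $a_j=k_j$. If $\sigma<t$, (C3) gives $\phi_\tau(x^*)\le-e_\sigma$ for $\tau\le\sigma$. If $\sigma=t$, (C2) gives $\phi_\tau(x^*)\le-100$, and $\chi(x^*)=-66$. So $x^*$ minimizes every function.

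**Claim 2:** *Let $X_j(x)=\min_hx[j,h,k_j]$. If $X_T(P_\Delta x)<1$, then $r(x)\ge\Lambda^{-1/2}$.*

Suppose that $r(x)<\Lambda^{-1/2}$. Then $|\xi(x)|<\Lambda^{-1/2}$ and $\|x-P_\Delta x\|<1$, so $X_T(x)<2$. Let $t+1$ be the first index with $X_{t+1}(x)<w_{t+1}/2$. Let $f$ be the function with this $t$ and with $\sigma=t$, and put $p=\operatorname{prox}_{\lambda f}x$. Since $\|p-x\|<\Lambda^{-1/2}<1$, we have
$$\psi_j(p)\ge\tfrac12w_j-1\ge0.49w_j\quad(j\le t),\qquad\psi_{t+1}(p)\le\tfrac12w_{t+1}+5,\qquad\sqrt\Lambda\,\xi(p)<2.$$
Hence $\phi_\tau(p)\le-49$ for all $\tau$, by (C2), while $\chi(p)\ge-45.5$. Thus $f=\delta_\Delta+\chi$ near $p$. Increasing $\xi$ is feasible, so the optimality of $p$ gives
$$\xi(p)-\xi(x)\ge\lambda\sqrt\Lambda=\Lambda^{-1/2},$$
a contradiction.

We now run an arbitrary common-point method for $T\ell$ queries against a simulated oracle, which inspects the random variables gradually. The queries with $(s-1)\ell<n\le s\ell$ form *stage* $s$. Write $\bar y_n=P_\Delta y_n$. Call a pair $(j,a)$ *heavy* at query $n$ if $\bar y_n[j,0,a]\ge\eta$. Let $\kappa_n(j,a)$ be the number of queries up to $n$ at which it is heavy.

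To answer query $n$ in stage $s$, the oracle inspects only $k_1,\dots,k_s$ and the positions $\omega(j,h,a)$ with $h\le\kappa_n(j,a)$. It defines $\tilde\psi_j$ by keeping in (8) only the terms with $h\le\kappa_n(j,a_j)$, and by including the cap if $j>s$ or $a_j\ne k_j$. It then answers for the following function $\tilde f$ in place of $f=f_{t,\mathbf a}$:

- if $\sigma<s$, the function (9) built from the $\tilde\psi_j$;
- if $\sigma\ge s$, the function $\delta_\Delta+\max\{\phi_1,\dots,\phi_s\}$ built from the $\tilde\psi_j$.

The inspected variables determine which case applies, and in the first case they determine $\sigma$. An index $j>s$ can enter $\tilde f$ only if $j\in I_t$, by (C1), and then $a_j$ is part of the label. So $\tilde f$ depends only on the label and the inspected variables. The answers for $g_1$ are exact.

**Claim 3:** *With probability at least $\frac23$, the simulated run has both of the following properties.*

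*(G1) If $\omega(j,h,a)$, $h\ge1$, is first inspected at query $n$, then $\bar y_n[j,h,a]<\eta/\Lambda$.*

*(G2) $\kappa_{(j-1)\ell}(j,k_j)\le\ell$ for every $j$.*

An uninspected variable is uniform, conditionally on the method's random seed and on everything inspected so far. At most $w_j\Lambda/\eta$ entries of $(\bar y_n)_{j,h}$ reach $\eta/\Lambda$. So (G1) fails with probability at most $q\Lambda^2\sum_jw_j/(\eta Q)\le\frac1{12}$.

For each $j$, at most $w_j/\eta$ letters are heavy at any one query. Hence at most $Tw_j/\eta$ letters have a counter above $\ell$ before stage $j$, and until then $k_j$ is uninspected. So (G2) fails with probability at most $T\sum_jw_j/(\eta q)\le\frac14$.

**Claim 4:** *Under (G1) and (G2), every simulated answer is correct, and $X_T(\bar y_n)<1$ for all $n\le T\ell$.*

Fix a query $n$ in stage $s$. By (G2),

$$\kappa_n(j,k_j)\le2\ell=\Lambda\qquad(j\ge s). \tag{10}$$

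Fix a label and let $p=\operatorname{prox}_{\lambda\tilde f}y_n$. Then $p=P_\Delta(y_n-\lambda g)$, where $g$ is a subgradient at $p$ of the maximum in $\tilde f$. For $j\le t+1$, that maximum is $c_j$-Lipschitz in each variable $x_{j,h}$. Since $P_\Delta$ acts separately on these variables,

$$\|p_{j,h}-(\bar y_n)_{j,h}\|\le c_j/\Lambda. \tag{11}$$

We show that, on a neighborhood of $p$ in $\Delta$,

$$\psi_j=\tilde\psi_j\quad(j\le t+1),\qquad\psi_j\le4c_j\quad(s\le j\le t+1). \tag{12}$$

Write $\kappa=\kappa_n(j,a_j)$.

**Case 1.** The pair $(j,a_j)$ is not heavy at query $n$. By (11), the term $h=0$ at $p$ is less than $\eta+c_j/\Lambda\le2c_j$. All other terms are at least $2c_j$ on $\Delta$, so (12) holds.

**Case 2.** The pair is heavy and $\kappa\le\Lambda$. Then $\omega(j,\kappa,a_j)$ has just been inspected. By (G1) and (11), the term $h=\kappa$ at $p$ is less than $(o_\kappa+2/\Lambda)c_j=o_{\kappa+1}c_j\le4c_j$. The later terms and the cap are at least $o_{\kappa+1}c_j$ on $\Delta$, so (12) holds.

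**Case 3.** The pair is heavy and $\kappa>\Lambda$. No term of (8) has been dropped. If $j<s$, the two rules for the cap agree. If $j\ge s$, then $a_j\ne k_j$ by (10), so both functions have the cap. Again (12) holds.

If $\sigma<s$, then (12) gives $f=\tilde f$ near $p$. If $\sigma\ge s$, then (C1) and (12) give, on the same neighborhood,
$$\phi_s-\phi_\tau\ge b_\tau-b_s-\sum_{j=s}^{\tau-1}v_{sj}\psi_j\ge0\qquad(s<\tau\le\sigma)$$
and
$$\phi_s\ge-e_s\ge-e_\sigma\ge-16\ge\max\{\chi,-66\}.$$
So the omitted pieces do not affect the maximum, and again $f=\tilde f$ near $p$. A local minimizer of a convex function is global. Therefore $p=\operatorname{prox}_{\lambda f}y_n$ and $f(p)=\tilde f(p)$.

Finally, either $(T,k_T)$ is not heavy at query $n$, or by (10) one of its positions has just been inspected. In both cases $X_T(\bar y_n)<\eta\le1$. This proves Claim 4.

By induction on $n$, the true and simulated runs coincide under (G1) and (G2). By Claim 2, all $T\ell$ queried points then have residual at least $\Lambda^{-1/2}$. Averaging over the random variables gives a fixed system on which this happens with probability at least $\frac23$. Take $\varepsilon=\sqrt{\Lambda+1}/(3\ell)$. Then $\varepsilon<\Lambda^{-1/2}$, and $R\le3\ell\|w\|_2\,\varepsilon$ by Claim 1. □

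It remains to choose the weights.

**Example 1.** Take $w_j=100$, $\eta=T^{-2/3}$, $D=T$, and
$$v_{\tau\tau}=(t-\tau+1)^{-2/3},\qquad v_{\tau j}=(t-\tau+1)^{-1}\quad(j>\tau).$$
Conditions (C1), (C2) and (C4) are immediate, using $\sum_{i\ge1}i^{-4/3}\le4$. For (C3), put $\alpha=t-\tau+1$ and $\beta=t-\sigma+1$. The left side equals $100(\alpha^{-2/3}+1-\beta/\alpha)$. Since $\beta^{-\theta}-\alpha^{-\theta}\le1-\beta/\alpha$ for $0<\theta\le1$, the right side satisfies
$$\begin{aligned}e_\sigma-b_\tau&=4\sum_{i=\beta}^\alpha i^{-4/3}+\frac4\beta\sum_{i<\beta}i^{-2/3}\\&\le12(\beta^{-1/3}-\alpha^{-1/3})+16\beta^{-2/3}\le28(1-\beta/\alpha)+16\alpha^{-2/3}.\end{aligned}$$
Thus (C3) holds. We may also take $T=1$, $w_1=100$ and $D=0$, in which case Assumption 1 is vacuous. Proposition 4.1 gives

$$\mathcal C(300\sqrt T,\infty)>T,\qquad\mathcal C(300\ell,2)>\ell. \tag{13}$$

**Example 2.** Let $B\ge2$ and $d\ge1$ be integers. Put $T=B^d-1$, $D=d$, $\eta=B^{-d+1/4}$ and $\theta_l=B^{-l/2-1/4}$. Let $w_j=100/\theta_l$, where $B^l$ is the largest power of $B$ dividing $j$.

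Given $t$, put $t_l=B^l\lfloor t/B^l\rfloor$. The integer segments $(t_{l+1},t_l]$, $0\le l<d$, partition $[t]$. Segment $l$ has fewer than $B^{l+1}$ elements, and if it is nonempty then $w_{t_l}=100/\theta_l$. For $\tau$ in segment $l$, define
$$v_{\tau,t_l}=\theta_l,\qquad v_{\tau\tau}=\theta_lB^{-(l+1)/2}\ \text{ if }\tau<t_l,$$
and let all other $v_{\tau j}$ be zero.

The sum of $c_j^2$ over segment $l$ is at most $2\theta_l^2$, and $\sum_l2\theta_l^2\le4$. This gives (C1), and (C2) and (C4) are immediate. For (C3), let $\tau$ lie in segment $l$. If $\sigma\ge t_l$, the left side is at least $100>e_\sigma$. If $\sigma<t_l$, then
$$e_\sigma-b_\tau\le8\theta_l^2,\qquad w_\tau v_{\tau\tau}\ge100B^{1/4}\theta_lB^{-(l+1)/2}=100\theta_l^2 .$$

At most $B^{d-l}$ indices $j$ are divisible by $B^l$. Hence $\|w\|_2^2\le10^4dB^{d+1/2}$ and $\sum_jw_j\le400B^{d+1/4}$, so $q\le1600B^{3d}$. Proposition 4.1 gives

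$$\mathcal C\big(300\sqrt d\,\ell B^{d/2+1/4},\ 1600^dB^{3d^2+d}\big)>\ell(B^d-1). \tag{14}$$

**Proof of the lower bounds in Theorem 3.1.** Part (i) follows from (13), and so does $\mathcal C(K,2)\ge K/300$.

For (ii), put $B=\lfloor\min\{(m/1600)^{1/4},(K/300)^{4/3}\}\rfloor$. If $B<2$, the bound $K/300$ suffices. Otherwise, (14) with $d=1$ and $\ell=\lfloor K/(300B^{3/4})\rfloor$ gives $\mathcal C(K,m)\ge KB^{1/4}/1200$, as required.

For (iii) with $\nu<6$, part (ii) gives the exponent
$$\min\{1+\nu/16,\ 4/3\}\ge1+\nu/24\ge2-\frac1{1+\nu/24}.$$
For $\nu\ge6$, take $d=\lfloor\nu/6\rfloor$, $\ell=1$, and the largest $B$ with $300\sqrt d\,B^{d/2+1/4}\le K$. Since $3d^2+d<6d(d/2+1/4)$, the number of functions in (14) is at most $K^\nu$ for large $K$. The resulting exponent is
$$\frac d{d/2+1/4}=2-\frac1{d+1/2}.$$
Finally, $d+\frac12\ge1+\frac{d+1}4>1+\frac\nu{24}$. This completes the proof of Theorem 3.1. □

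## 5 Conclusions

Replacing projections by proximal mappings with a fixed parameter changes the worst-case complexity of a split system. For methods that use a common evaluation point, including the algorithm of [1], no inertial rule improves the residual order $LR/\sqrt n$ uniformly in the number of functions and the dimension. With polynomially many functions, partial acceleration is possible and full acceleration is not. Separate inertial sequences give the order $LR/n$ for any number of functions, with strong convergence and no knowledge of $\|A\|$, at a logarithmic cost per iteration when function values are unavailable.

We have not determined the exact exponent of $\mathcal C(K,K^\nu)$, nor whether the logarithmic cost in Algorithm 1 is necessary.

## References

[1] A. G. Gebrie and R. Wangkeeree, *Strong convergence of an inertial extrapolation method for a split system of minimization problems*, Demonstr. Math. **53** (2020), DOI: 10.1515/dema-2020-0025.

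[2] Y. Censor, T. Elfving, N. Kopf, and T. Bortfeld, *The multiple-sets split feasibility problem and its applications for inverse problems*, Inverse Problems **21** (2005), 2071–2084.

[3] G. López, V. Martín-Márquez, F. Wang, and H. K. Xu, *Solving the split feasibility problem without prior knowledge of matrix norms*, Inverse Problems **28** (2012), 085004.

[4] A. Moudafi and B. S. Thakur, *Solving proximal split feasibility problems without prior knowledge of operator norms*, Optim. Lett. **8** (2014), 2099–2110.

[5] Y. Shehu and O. S. Iyiola, *Convergence analysis for the proximal split feasibility problem using an inertial extrapolation term method*, J. Fixed Point Theory Appl. **19** (2017), 2483–2510.

[6] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[7] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

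[8] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Adv. Neural Inf. Process. Syst. **29** (2016).

[9] G. Lan, *Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization*, Math. Program. **149** (2015), 1–45.

[10] Y. Chen, G. Lan, Y. Ouyang, and W. Zhang, *Fast bundle-level methods for unconstrained and ball-constrained convex optimization*, Comput. Optim. Appl. **73** (2019), 159–199.

[11] Q. Deng, G. Lan, and Z. Lin, *Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization*, arXiv:2412.06319.

[12] Y. Efroni, B. Kretzu, D. Jiang, J. Bhandari, Z. Zhu, and K. Ullrich, *Aligned multi objective optimization*, arXiv:2502.14096.

[13] B. Kretzu, K. Ullrich, and Y. Efroni, *Simple optimizers for convex aligned multi-objective optimization*, arXiv:2509.05811.

[14] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

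[15] A. Beck and M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci. **2** (2009), 183–202.

[16] A. Chambolle and C. Dossal, *On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm"*, J. Optim. Theory Appl. **166** (2015), 968–982.

[17] R. T. Rockafellar, *Characterization of the subdifferentials of convex functions*, Pacific J. Math. **17** (1966), 497–510.

[18] L. Zhang, H. Bai, W.-W. Tu, P. Yang, and Y. Hu, *Efficient stochastic approximation of minimax excess risk optimization*, Proc. 41st International Conference on Machine Learning, 2024.

[19] Y. Nesterov, *How to make the gradients small*, Optima **88** (2012), 10–11.
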